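\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{A short proof of a corrected rate for Catalyst-accelerated decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short analysis of accelerated decentralized SGD}
\institute{}
\maketitle

\begin{abstract}
Decentralized SGD over a random, time-varying network can be accelerated by the Catalyst scheme. Trimbach and Rogozin (2020) stated a complexity bound for this method and derived it from the convergence theories of its two components. We analyse the same method directly, with three elementary lemmas and one induction. The statement needs a correction, because it is false when the noise is bounded only at the optimum. Under the original assumptions we prove it with one extra term, proportional to $\log(1/\eps)$, and with both polynomial terms improved. The extra term vanishes when noise and heterogeneity are bounded uniformly.
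\end{abstract}

\section{Introduction}\label{sec:intro}

A network of $n$ nodes has to solve the problem
\begin{equation*}
f^\star=\min_{x\in\R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\qquad f_i(x)=\E_{\xi_i\sim\mathcal D_i}F_i(x,\xi_i).
\end{equation*}
Node $i$ can sample $\nabla F_i(x,\xi_i)$ and average vectors with its current neighbours. The functions $f_i$ are $L$-smooth and $\mu$-strongly convex, and we write $Q=L/\mu$. Below, $\tau/p$ is the mixing time of the network, and $\bar\sigma$ and $\bar\zeta$ measure noise and heterogeneity at the minimizer $x^\star$.

For Decentralized Stochastic Gradient Descent (DSGD), the number of iterations given in \cite{koloskova} for reaching $\mu\E\norm{\bar x-x^\star}^2\le\eps$ is
\begin{equation}\label{eq:dsgd_rate}
\tilde\cO\left(\frac{\tau Q}{p}\log\frac1\eps+\frac{\bar\sigma^2}{n\mu\eps}+\frac{\sqrt Q\,(\bar\zeta\tau+\bar\sigma\sqrt{p\tau})}{p\sqrt{\mu\eps}}\right).
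\end{equation}
The main theorem of Trimbach and Rogozin \cite{TR} asserts that DSGD inside the Catalyst shell needs
\begin{equation}\label{eq:claimed}
\tilde\cO\left(\frac{\tau\sqrt Q}{p}\log\frac1\eps+\frac{\sqrt Q\,\bar\sigma^2}{n\mu\eps}+\frac{\sqrt Q\,(\bar\zeta\tau+\bar\sigma\sqrt{p\tau})}{p\sqrt{\mu\eps}}\right)
\end{equation}
iterations, where the hidden logarithms do not depend on $\eps$. As in their proof, we understand accuracy in expectation. That proof imports the convergence theorem for DSGD \cite{koloskova}, the convergence theorem for inexact Catalyst \cite{KM}, and a warm-start estimate \cite{KM}.

The assertion cannot be proved as printed, because it is false (Theorem~\ref{th:lower}). The argument in \cite{TR} uses $\bar\sigma$ and $\bar\zeta$ for every Catalyst subproblem, although the minimizers of the subproblems differ from $x^\star$. For the same algorithm and under the same assumptions, we prove the bound
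\begin{equation*}
\tilde\cO\left(\Big(\frac{\tau\sqrt Q}{p}+C\Big)\log\frac1\eps+\frac{\bar\sigma^2}{n\mu\eps}+\frac{Q^{1/4}(\bar\zeta\tau+\bar\sigma\sqrt{p\tau})}{p\sqrt{\mu\eps}}\right),
\end{equation*}
where the explicit constant $C$ measures how noise and heterogeneity grow away from $x^\star$ (Theorem~\ref{th:main}). If $\bar\sigma$ and $\bar\zeta$ are valid at every point, which is how \cite{TR} uses them, then $C=0$ and we obtain \eqref{eq:claimed} with two of its terms improved. If they are measured at $x^\star$ only and are not both zero, we obtain \eqref{eq:claimed} for all sufficiently small $\eps$.

The proof uses none of the three imported results and never refers to the minimizer of a subproblem. It extends the usual potential of the outer loop to the inner iterates and follows it through single DSGD steps.

The remainder of this section covers earlier work and the assumptions. Section~\ref{sec:dsgd} recalls DSGD, Section~\ref{sec:acc} describes the accelerated method and states the results, and Section~\ref{sec:proofs} proves them.

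\subsection{Related work}

Catalyst \cite{LMH} builds on the accelerated proximal point method \cite{guler} and was extended to stochastic problems in \cite{KM}. The analysis closest to ours is that of Lan and Li \cite{LanLi}. They compare the output of the inner method with a convex combination of $x^\star$ and the previous iterate, rather than with the proximal point, and reach the optimal noise term on a single machine. We use the same idea. Their scheme needs both an averaged and a last inner iterate, and it uses restarts, so their result does not cover the method of \cite{TR}. Our Lemma~\ref{lem:outer} is the standard algebra of accelerated methods, and potentials that add a function value to a squared distance are classical; see \cite{AST}.

In the decentralized setting, the framework of \cite{DCatalyst} accelerates linearly convergent methods on a static graph. The stochastic methods of \cite{rogozin,SunYuan} combine direct Nesterov acceleration with mini-batches and repeated gossip. They are different algorithms, analysed under uniformly bounded variance, and their dependence on heterogeneity is better than in \eqref{eq:claimed}. Two devices below come from this line of work and appear already in \cite{jakovetic}: the treatment of gradients taken at nearby points in Lemma~\ref{lem:descent}, and the repeated gossip in Corollary~\ref{cor}(c). Unrolling the recursion over one mixing time, as in Lemma~\ref{lem:consensus}, follows \cite{koloskova}.

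Woodworth and Srebro \cite{WS} showed that a variance bound at the optimum does not permit acceleration with single samples. Theorem~\ref{th:lower} is an elementary instance of this known obstruction. Noise that grows with $f(x)-f^\star$, as in \eqref{eq:growth} below, is studied in \cite{IJLL}.

\subsection{Notation and Assumptions}

A matrix $X\in\R^{n\times d}$ has rows $x_i$ with mean $\bar x$. The projection $\Pi=I-\one\one^\top/n$ subtracts $\bar x$ from each row. The matrices $\nabla f(X)$ and $\nabla F(X,\xi)$ have rows $\nabla f_i(x_i)$ and $\nabla F_i(x_i,\xi_i)$. Vector norms are Euclidean, and for random matrices we use the norm
\[
|X|=\Big(\frac1n\sum_{i=1}^n\E\norm{x_i}^2\Big)^{1/2}.
\]
The following are the assumptions of \cite{TR}, with the conventions of \cite{koloskova} written out. All samples $\xi_i^t$ and mixing matrices $W^t$ are drawn independently.

\begin{assumption}\label{as:smooth} ($L$-smoothness)
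Every $F_i(\cdot,\xi_i)$ has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:convex} ($\mu$-strong convexity)
Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:noise} (Bounded noise)
The numbers $\bar\sigma=\sigma(x^\star)$ and $\bar\zeta=\zeta(x^\star)$ are finite, where
\begin{align*}
\sigma(x)^2&=\frac1n\sum_{i=1}^n\E\norm{\nabla F_i(x,\xi_i)-\nabla f_i(x)}^2,\\
\zeta(x)^2&=\frac1n\sum_{i=1}^n\norm{\nabla f_i(x)-\nabla f(x)}^2 .
\end{align*}
\end{assumption}

\begin{assumption}\label{as:mix} (Expected consensus rate)
The matrices $W^t$ are doubly stochastic. There are an integer $\tau\ge1$ and $p\in(0,1]$ such that, for every fixed $X$ and every block of times $\ell\tau,\dots,(\ell+1)\tau-1$,
\[
|\Pi\, W^{(\ell+1)\tau-1}\cdots W^{\ell\tau}X|^2\le(1-p)\,|\Pi X|^2 .
\]
\end{assumption}

We state the rate in terms of any nonnegative constants $\hat\sigma,\hat\zeta,M,N$ such that, for all $x$,
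\begin{equation}\label{eq:growth}
\sigma(x)^2\le\hat\sigma^2+M(f(x)-f^\star),\qquad \zeta(x)^2\le\hat\zeta^2+N(f(x)-f^\star).
\end{equation}
This is not a further assumption. Under Assumptions \ref{as:smooth}--\ref{as:noise} one can always take
\begin{equation}\label{eq:default}
\hat\sigma^2=2\bar\sigma^2,\qquad \hat\zeta^2=2\bar\zeta^2,\qquad M=4L^2/\mu,\qquad N=4L,
\end{equation}
and $M=4L$ suffices if the $F_i(\cdot,\xi_i)$ are convex. To see this, split each gradient $\nabla\phi(x)$ into $a=\nabla\phi(x^\star)$ and $b=\nabla\phi(x)-\nabla\phi(x^\star)$, and use $\operatorname{Var}(a+b)\le2\operatorname{Var}(a)+2\E\norm b^2$. We always have $\norm b^2\le L^2\norm{x-x^\star}^2\le(2L^2/\mu)(f(x)-f^\star)$. For convex $\phi$ we also have $\norm b^2\le2L(\phi(x)-\phi(x^\star)-\langle a,x-x^\star\rangle)$ by \cite[Theorem 2.1.5]{nesterov}, and the right side averages to $2L(f(x)-f^\star)$.

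\section{Decentralized SGD Algorithm}\label{sec:dsgd}

In one iteration of DSGD, each node takes a stochastic gradient step and then averages with its neighbours:
\[
X^{t+1}=W^t\big(X^t-\eta_t\nabla F(X^t,\xi^t)\big).
\]
Besides Assumption~\ref{as:mix}, we need only three properties of a doubly stochastic matrix. It preserves the mean of the rows, it commutes with $\Pi$, and its spectral norm is $1$.

\section{Accelerated DSGD}\label{sec:acc}

\subsection{Catalyst shell}

Given $\kappa\ge0$, Catalyst runs an inner method on $f+\frac\kappa2\norm{\cdot-y}^2$, moves the centre $y$ by extrapolation, and repeats. With the initialization used in \cite{TR}, the extrapolation coefficients do not change from one outer iteration to the next. They are
\[
\alpha=\sqrt{\frac{\mu}{\mu+\kappa}},\qquad\beta=\frac{1-\alpha}{1+\alpha}.
\]

\subsection{Catalyst application}

In the method of \cite{TR}, each node keeps its own centre, and each call to DSGD starts where the previous call stopped. We therefore number all inner iterations by a single counter $t$.

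\begin{algorithm}[H]
\caption{Catalyst-accelerated DSGD \cite{TR}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X^0$, $\kappa$, $K$, lengths $T_0,\dots,T_{K-1}$, step-sizes $\eta_t$.
\STATE Set $Y_0=X^0$, $t_0=0$ and $t_{k+1}=t_k+T_k$.
\FOR{$k=0,\dots,K-1$}
\FOR{$t=t_k,\dots,t_{k+1}-1$}
\STATE $X^{t+1}=W^t\big(X^t-\eta_t[\nabla F(X^t,\xi^t)+\kappa(X^t-Y_k)]\big)$
\ENDFOR
\STATE $Y_{k+1}=X^{t_{k+1}}+\beta(X^{t_{k+1}}-X^{t_k})$
\ENDFOR
\RETURN $X^T$, where $T=t_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of Algorithm \ref{alg}}

We first show that \eqref{eq:claimed} has to be corrected.

\begin{theorem}\label{th:lower}
For all $n$ and $0<\mu<L$ there is an instance of Assumptions \ref{as:smooth}--\ref{as:mix}, with convex $F_i(\cdot,\xi_i)$, $\bar\sigma=\bar\zeta=0$, $\tau=p=1$ and $\norm{\bar x^0-x^\star}=1$, that has the following property. For any parameters of Algorithm~\ref{alg}, the inequality $\mu\E\norm{\bar x^T-x^\star}^2\le\eps$ implies
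\[
T\ge\frac{Q-1}{n}\log\frac\mu\eps .
\]
\end{theorem}

On this instance \eqref{eq:claimed} equals $\tilde\cO(\sqrt Q\log(1/\eps))$. Fixing $n$ and $\mu=1$ and letting $L\to\infty$ gives a contradiction. The corrected statement is as follows.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:smooth}--\ref{as:mix} hold, and let $\hat\sigma,\hat\zeta,M,N$ satisfy \eqref{eq:growth}. Put
\[
\eps_0=2(f(\bar x^0)-f^\star)+64L\sqrt Q\,|\Pi X^0|^2,\qquad
C=\frac{M}{n\mu}+\frac{Q^{1/4}(\tau\sqrt N+\sqrt{Mp\tau})}{p\sqrt\mu}.
\]
For every $\eps\in(0,\eps_0]$ there are $K$, lengths $T_k$ and positive step-sizes such that Algorithm~\ref{alg} with $\kappa=L-\mu$ achieves
\[
\mu\E\norm{\bar x^T-x^\star}^2\le2\,\E[f(\bar x^T)-f^\star]\le\eps,
\]
and $T$ is at most an absolute constant times
\begin{equation}\label{eq:main}
\log(2Q)\left[\Big(\frac{\tau\sqrt Q}{p}+C\Big)\log\frac{2\eps_0}\eps+\frac{\hat\sigma^2}{n\mu\eps}+\frac{Q^{1/4}(\hat\zeta\tau+\hat\sigma\sqrt{p\tau})}{p\sqrt{\mu\eps}}\right].
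\end{equation}
\end{theorem}

For $\eps>\eps_0$ the starting point is already accurate enough. As in \cite{TR}, we suppress the initial error inside the logarithm in \eqref{eq:claimed}.

\begin{corollary}\label{cor}
Under Assumptions \ref{as:smooth}--\ref{as:mix}, Algorithm~\ref{alg} attains the bound \eqref{eq:claimed}
\begin{enumerate}
\item[(a)] for every $\eps$, if $\bar\sigma$ and $\bar\zeta$ are replaced by $\sup_x\sigma(x)$ and $\sup_x\zeta(x)$;
\item[(b)] as printed, for all $\eps$ below a threshold depending on the instance, provided that $\bar\sigma+\bar\zeta>0$;
\item[(c)] for every $\eps$, if only $\bar\sigma$ is replaced by $\sup_x\sigma(x)$, provided that the gradients are exact or $\tau/p\le\sqrt Q$. Here some step-sizes are zero.
\end{enumerate}
\end{corollary}

For convex $F_i(\cdot,\xi_i)$ and constants measured at $x^\star$, we get $C=\cO(Q/n+Q^{3/4}\tau/p)$. Up to logarithms, \eqref{eq:main} is then no larger than \eqref{eq:dsgd_rate} at any noise level. The summand $Q/n$ is necessary by Theorem~\ref{th:lower}. We do not know whether the other summand is needed in general, or whether the proviso in (c) can be dropped.

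\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:lower}}

Take $d=1$, $W^t=\one\one^\top/n$, $X^0=\one$ and $F_i(x,\xi)=\frac L2\xi x^2$, where $\xi=1$ with probability $1/Q$ and $\xi=0$ otherwise. Then $f_i(x)=\frac\mu2x^2$, $x^\star=0$ and $\bar\sigma=\bar\zeta=0$. If all $nT$ samples are zero, then all $X^t$ and $Y_k$ equal $\one$. Hence
\[
\eps\ge\mu\E\norm{\bar x^T}^2\ge\mu(1-1/Q)^{nT}\ge\mu e^{-nT/(Q-1)},
\]
which is the claim. \qed

\subsection{Proof of Theorem \ref{th:main}}

Translate so that $x^\star=0$ and $f^\star=0$; then $f(x)\ge\frac\mu2\norm x^2$. Since $\kappa=L-\mu$, we have $\alpha=Q^{-1/2}$, $L\alpha^2=\mu$ and $\kappa\alpha^2=\mu(1-\alpha^2)$.

\subsubsection{Outer iterations.}

Let $\bar y_k$ be the mean of the rows of $Y_k$, and put
\[
z_k=\bar x^{t_k},\qquad u_k=(1-\alpha)z_k,\qquad v_0=z_0,\qquad v_{k+1}=(z_{k+1}-u_k)/\alpha .
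\]
In these variables the extrapolation step says that $\bar y_k=(z_k+\alpha v_k)/(1+\alpha)$. Define the surrogate, the outer potential and the inner potential by
\begin{gather*}
h_k(x)=f(x)+\frac\kappa2\norm{x-\bar y_k}^2,\\
\Phi_k=f(z_k)+\frac\mu2\norm{v_k}^2,\qquad \Psi_k(x)=h_k(x)+\frac L2\norm{x-u_k}^2 .
\end{gather*}
The inner loop will drive $\Psi_k$ down towards the level $h_k(u_k)$. The first lemma compares the initial value, this level and the final value with the outer potential.

\begin{lemma}\label{lem:outer}
$\Psi_k(z_k)\le4\Phi_k$, \ $h_k(u_k)\le(1-\alpha)\Phi_k$, \ and \ $\Phi_{k+1}\le\Psi_k(z_{k+1})$.
\end{lemma}

\begin{proof}
From $z_k-\bar y_k=\frac{\alpha}{1+\alpha}(z_k-v_k)$ and $z_k-u_k=\alpha z_k$ we get
\[
\Psi_k(z_k)\le f(z_k)+\frac\mu2\norm{z_k-v_k}^2+\frac\mu2\norm{z_k}^2\le4f(z_k)+\mu\norm{v_k}^2\le 4\Phi_k .
\]
Next, $\bar y_k-u_k=\alpha\,\frac{v_k+\alpha z_k}{1+\alpha}$. Convexity of $\norm\cdot^2$ and strong convexity of $f$ give
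\begin{align*}
\frac\kappa2\norm{u_k-\bar y_k}^2&\le(1-\alpha)\,\frac\mu2\big(\norm{v_k}^2+\alpha\norm{z_k}^2\big),\\
f(u_k)&\le(1-\alpha)\Big(f(z_k)-\frac\mu2\alpha\norm{z_k}^2\Big),
\end{align*}
and the sum is the second claim. The third holds because $\frac L2\norm{z_{k+1}-u_k}^2=\frac\mu2\norm{v_{k+1}}^2$. \qed
\end{proof}

\subsubsection{Inner iterations.}

For $t_k\le t<t_{k+1}$ write the update as
\begin{equation}\label{eq:step}
X^{t+1}=W^t\big(X^t-\eta_t(G^t+\Xi^t)\big),
\end{equation}
where $G^t=\nabla f(X^t)+\kappa(X^t-Y_k)$ and $\Xi^t=\nabla F(X^t,\xi^t)-\nabla f(X^t)$. Let $D_t=|\Pi X^t|$ be the consensus error. Replacing $x_i^t$ by $\bar x^t$ changes a gradient of $F_i$ or $f_i$ by at most $L\norm{x_i^t-\bar x^t}$, and centring does not increase a second moment. Therefore
\begin{equation}\label{eq:sizes}
\begin{aligned}
|\Xi^t|&\le\big(\E\,\sigma(\bar x^t)^2\big)^{1/2}+LD_t,\\
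|\Pi G^t|&\le\big(\E\,\zeta(\bar x^t)^2\big)^{1/2}+2LD_t+L|\Pi Y_k| .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:descent}
If $t_k\le t<t_{k+1}$ and $0\le\eta_t\le1/(3L)$, then
\[
\E\Psi_k(\bar x^{t+1})\le(1-\eta_tL)\,\E\Psi_k(\bar x^t)+\eta_tL\Big[\E h_k(u_k)+LD_t^2+\frac{3\eta_t}{2n}|\Xi^t|^2\Big].
\]
\end{lemma}

\begin{proof}
Condition on the past and drop the indices $k,t$. Let $V=\frac1n\sum_i\norm{x_i-\bar x}^2$, and let $g$ and $e$ be the means of the rows of $G$ and $\Xi$. The next mean is $\bar x^+=\bar x-\eta(g+e)$.

The functions $\phi_i=f_i+\frac\kappa2\norm{\cdot-\bar y}^2$ are $L$-strongly convex and $2L$-smooth. Their average is $h$, and $g=\frac1n\sum_i\nabla\phi_i(x_i)$. Expanding around $x_i$, bound $\phi_i(u)$ from below and $\phi_i(\bar x)$ from above, and subtract:
\[
\langle\nabla\phi_i(x_i),\bar x-u\rangle\ge\phi_i(\bar x)-\phi_i(u)+\frac L2\norm{x_i-u}^2-L\norm{x_i-\bar x}^2 .
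\]
Since $\frac1n\sum_i\norm{x_i-u}^2=\norm{\bar x-u}^2+V$, averaging gives
\[
\langle g,\bar x-u\rangle\ge\Psi(\bar x)-h(u)-\frac L2V .
\]
Also $g-\nabla h(\bar x)=\frac1n\sum_i(\nabla f_i(x_i)-\nabla f_i(\bar x))$ has squared norm at most $L^2V$, so $\langle g,\nabla h(\bar x)\rangle\ge\frac12\norm g^2-\frac{L^2}2V$. As $\nabla\Psi(\bar x)=\nabla h(\bar x)+L(\bar x-u)$, we obtain
\[
\langle g,\nabla\Psi(\bar x)\rangle\ge\frac12\norm g^2+L\big(\Psi(\bar x)-h(u)-LV\big).
\]
The function $\Psi$ is $3L$-smooth and $e$ has mean zero, so
\[
\E\Psi(\bar x^+)\le\Psi(\bar x)-\eta\langle g,\nabla\Psi(\bar x)\rangle+\frac{3L\eta^2}2\big(\norm g^2+\E\norm e^2\big).
\]
Combine the last two inequalities. The coefficient of $\norm g^2$ is nonpositive because $3L\eta\le1$. Now take full expectations, using $\E V=D_t^2$ and, by independence of the nodes' samples, $\E\norm e^2=|\Xi^t|^2/n$. \qed
\end{proof}

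Put $m=\tau(\lceil3/p\rceil+1)\le5\tau/p$, and set $D_s=4D_0$ for $s<0$.

\begin{lemma}\label{lem:consensus}
For $t\ge1$ and $r=\max\{t-m,0\}$,
\[
D_t\le\frac14D_{t-m}+\sum_{s=r}^{t-1}\eta_s|\Pi G^s|+\Big(\sum_{s=r}^{t-1}\eta_s^2|\Xi^s|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The matrices $U_s=W^{t-1}\cdots W^s$ have spectral norm $1$, and \eqref{eq:step} gives
\[
\Pi X^t=U_r\Pi X^r-\sum_{s=r}^{t-1}\eta_sU_s\Pi G^s-\sum_{s=r}^{t-1}\eta_sU_s\Pi\,\Xi^s .
\]
If $t<m$, the first term has norm at most $D_0=D_{t-m}/4$. Otherwise $U_r$ contains at least $3/p$ complete blocks, each independent of everything before it. By Assumption~\ref{as:mix} the norm is then at most $(1-p)^{3/(2p)}D_r\le e^{-3/2}D_r\le D_r/4$. For the first sum use the triangle inequality. Conditionally on all the mixing matrices, the terms of the second sum are martingale differences, so their squared norms add. \qed
\end{proof}

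\subsubsection{Parameters and induction.}

Define
\begin{align*}
\eps_k&=(1-\alpha/4)^k\eps_0, & a_k&=(\hat\sigma^2+5M\eps_k)^{1/2}+L\delta_k,\\
\delta_k&=\big(\alpha\eps_k/(4L)\big)^{1/2}, & b_k&=(\hat\zeta^2+5N\eps_k)^{1/2}+6L\delta_k .
\end{align*}
In outer iteration $k$ use the constant step-size $\eta_t=\gamma_k$ and the length $T_k$ given by
\begin{equation}\label{eq:params}
\frac1{\gamma_k}=\frac{4(mb_k+\sqrt m\,a_k)}{\delta_k}+\frac{2a_k^2}{nL\delta_k^2},\qquad
T_k=\left\lceil\frac{\log(16/\alpha)}{\gamma_kL}\right\rceil .
\end{equation}
Then $\gamma_kL\le1/(24m)$, $T_k\ge m$ and $\delta_{k-1}\le\frac43\delta_k$.\footnote{One may round $T_k$ up to a multiple of $\tau$. So it does not matter whether the blocks of Assumption~\ref{as:mix} are counted from the start of the run or from the start of each call.}

We claim that whenever $t_k\le t<t_{k+1}$,
\begin{equation}\label{eq:inv}
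\E\Phi_k\le\eps_k,\qquad D_t\le\delta_k,\qquad
\E\Psi_k(\bar x^t)\le\Big(1-\frac\alpha2+4(1-\gamma_kL)^{t-t_k}\Big)\eps_k .
\end{equation}
The definition of $\eps_0$ gives $\Phi_0\le2f(z_0)\le\eps_0$ and $4D_0\le\delta_0$. With Lemma~\ref{lem:outer}, this is the case $t=0$.

Assume \eqref{eq:inv} up to time $t$. Then $\E f(\bar x^t)\le\E\Psi_k(\bar x^t)\le5\eps_k$. Also $|\Pi Y_k|\le4\delta_k$, because $Y_0=X^0$ and $|\Pi Y_k|\le2D_{t_k}+D_{t_{k-1}}$ for $k\ge1$. By \eqref{eq:growth} and \eqref{eq:sizes}, $|\Xi^t|\le a_k$ and $|\Pi G^t|\le b_k$. The choice of $\gamma_k$ now gives
\begin{equation}\label{eq:small}
\eta_t|\Pi G^t|\le\frac{\delta_k}{4m},\qquad
\eta_t|\Xi^t|\le\frac{\delta_k}{4\sqrt m},\qquad
\frac{3\eta_t}{2n}|\Xi^t|^2\le L\delta_k^2 .
\end{equation}
The same bounds hold at every earlier time, with its own outer index.

\emph{Consensus.} Let $j\in\{k,k+1\}$ be the outer index of time $t+1$. Since all lengths are at least $m$, Lemma~\ref{lem:consensus} for $D_{t+1}$ involves only outer iterations $j$ and $j-1$. A negative time occurs only if $j=0$, and there $4D_0\le\delta_0$. By \eqref{eq:inv} and \eqref{eq:small}, each of the three terms in the lemma is at most $\frac14\cdot\frac43\delta_j$. Thus $D_{t+1}\le\delta_j$.

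\emph{Potential.} By Lemma~\ref{lem:outer}, \eqref{eq:inv} and \eqref{eq:small}, the bracket in Lemma~\ref{lem:descent} is at most
\[
(1-\alpha)\eps_k+2L\delta_k^2=(1-\alpha/2)\eps_k .
\]
Hence the bound on $\E\Psi_k$ in \eqref{eq:inv} passes from $t$ to $t+1$. If $t+1=t_{k+1}$, we also use $4(1-\gamma_kL)^{T_k}\le\alpha/4$ and Lemma~\ref{lem:outer} to get
\[
\E\Phi_{k+1}\le\E\Psi_k(z_{k+1})\le(1-\alpha/4)\eps_k=\eps_{k+1},\qquad \E\Psi_{k+1}(z_{k+1})\le4\eps_{k+1}.
\]
This completes the induction.

\subsubsection{Total complexity.}

Let $K$ be the first index with $\eps_K\le\eps/2$. Then
\[
\mu\E\norm{\bar x^T}^2\le2\E f(\bar x^T)\le2\E\Phi_K\le\eps .
\]
Substituting $L^2\delta_k^2=\mu\eps_k/(4\alpha)$ into \eqref{eq:params} gives
\[
\frac{T_k}{\log(2Q)}=\cO\left(m+\alpha C+\frac{\alpha\hat\sigma^2}{n\mu\eps_k}+\frac{\sqrt\alpha\,(m\hat\zeta+\sqrt m\,\hat\sigma)}{\sqrt{\mu\eps_k}}\right).
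\]
The $\eps_k$ form a geometric sequence with $\eps_{K-1}>\eps/2$, so
\[
K=\cO\Big(\frac1\alpha\log\frac{2\eps_0}\eps\Big),\qquad
\sum_{k<K}\frac1{\eps_k}=\cO\Big(\frac1{\alpha\eps}\Big),\qquad
\sum_{k<K}\frac1{\sqrt{\eps_k}}=\cO\Big(\frac1{\alpha\sqrt\eps}\Big).
\]
Summing $T_k$ over $k<K$, with $\alpha=Q^{-1/2}$ and $m\le5\tau/p$, yields \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor}}

For (a), apply Theorem~\ref{th:main} with the two suprema and $M=N=0$, so that $C=0$. For (b), apply it with \eqref{eq:default}. As $\eps\to0$, the term $C\log(2\eps_0/\eps)$ is eventually smaller than the last term of \eqref{eq:claimed}.

For (c), take $\hat\sigma=\sup_x\sigma(x)$, $M=0$, $\hat\zeta^2=2\bar\zeta^2$ and $N=4L$. Divide the iterations into groups of $m\lceil\log_4(4/\alpha)\rceil$, and set every step-size in a group to zero except the first. A group acts as one step \eqref{eq:step} whose mixing matrix is the product over the group, and we let $t$ count groups. Lemmas \ref{lem:outer} and \ref{lem:descent} are unaffected. As shown in the proof of Lemma~\ref{lem:consensus}, any $m$ consecutive mixing matrices contract the consensus error by a factor of $4$, so
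\[
D_{t+1}\le\frac\alpha4\big(D_t+\eta_t|\Pi G^t|+\eta_t|\Xi^t|\big).
\]
Keep the formula for $T_k$, but choose
\[
\frac1{\gamma_k}=3L+\frac{\alpha(a_k+b_k)}{\delta_k}+\frac{2a_k^2}{nL\delta_k^2}
=L\cdot\cO\Big(1+\frac{\alpha(\bar\zeta+\hat\sigma)}{\sqrt{\mu\eps_k}}+\frac{\alpha\hat\sigma^2}{n\mu\eps_k}\Big).
\]
The consensus part of the induction becomes $D_{t+1}\le\delta_k/2\le\delta_{k+1}$. The potential part is unchanged, since it requires of the step-size only $\gamma_k\le1/(3L)$ and the last inequality in \eqref{eq:small}. Summing as before and multiplying by the group length, the number of iterations is
\[
\cO\left(\frac\tau p\log^2(2Q)\Big[\sqrt Q\log\frac{2\eps_0}\eps+\frac{\hat\sigma^2}{n\mu\eps}+\frac{\bar\zeta+\hat\sigma}{\sqrt{\mu\eps}}\Big]\right).
\]
This is within \eqref{eq:claimed}, with $\hat\sigma$ in place of $\bar\sigma$, when $\hat\sigma=0$ or $\tau/p\le\sqrt Q$. \qed

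\begin{thebibliography}{99}

\bibitem{DCatalyst}
Cao, T., Chen, X., Scutari, G.: DCatalyst: a unified accelerated framework for decentralized optimization. arXiv:2501.18114 (2025)

\bibitem{AST}
d'Aspremont, A., Scieur, D., Taylor, A.: Acceleration methods. arXiv:2101.09545 (2021)

\bibitem{guler}
G\"uler, O.: New proximal point algorithms for convex minimization. SIAM J. Optim. \textbf{2}(4), 649--664 (1992)

\bibitem{IJLL}
Ilandarideva, S., Juditsky, A., Lan, G., Li, T.: Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497 (2023)

\bibitem{jakovetic}
Jakoveti\'c, D., Xavier, J., Moura, J.M.F.: Fast distributed gradient methods. IEEE Trans. Autom. Control \textbf{59}(5), 1131--1146 (2014)

\bibitem{koloskova}
Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., Stich, S.U.: A unified theory of decentralized SGD with changing topology and local updates. In: ICML (2020). arXiv:2003.10422

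\bibitem{KM}
Kulunchakov, A., Mairal, J.: A generic acceleration framework for stochastic composite optimization. In: NeurIPS (2019). arXiv:1906.01164

\bibitem{LanLi}
Lan, G., Li, Y.: A novel catalyst scheme for stochastic minimax optimization. arXiv:2311.02814 (2023)

\bibitem{LMH}
Lin, H., Mairal, J., Harchaoui, Z.: A universal catalyst for first-order optimization. In: NeurIPS (2015)

\bibitem{nesterov}
Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)

\bibitem{rogozin}
Rogozin, A., Bochko, M., Dvurechensky, P., Gasnikov, A., Lukoshkin, V.: An accelerated method for decentralized distributed stochastic optimization over time-varying graphs. arXiv:2103.15598 (2021)

\bibitem{SunYuan}
Sun, M., Yuan, K.: Accelerated decentralized stochastic gradient descent for strongly convex optimization. arXiv:2606.07496 (2026)

\bibitem{TR}
Trimbach, E., Rogozin, A.: An acceleration of decentralized SGD under general assumptions with low stochastic noise. arXiv:2011.07585 (2020)

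\bibitem{WS}
Woodworth, B., Srebro, N.: An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. arXiv:2106.02720 (2021)

\end{thebibliography}

\end{document}
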